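# ONE EXEMPLAR, NO SCORES: NEAR-OPTIMAL CONVEX OPTIMIZATION FROM ACCEPT/REJECT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizers built on generative models often show the generator only the best few solutions found so far. Their guarantees assume that the generator keeps improving on these solutions. We study whether such a context can support efficient optimization when no improvement is assumed. We prove that every Lipschitz convex function in $d$ dimensions, with a bounded initial sublevel set, can be minimized to accuracy $\varepsilon$ using $O(d^2\log^4(d/\varepsilon))$ evaluations, each of which reveals only whether the candidate is a new best. No smoothness or conditioning is required. Up to logarithmic factors, this matches the lower bound for algorithms that observe exact values. One further logarithmic factor gives the same guarantee for a memoryless generator that sees a single exemplar and no score. For generators that respect Euclidean symmetries, the required context length is exactly two: one exemplar fails with every selector, while two suffice with a suitable selector.

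## 1 INTRODUCTION

Many optimization loops prompt a large language model (LLM) with the best candidates evaluated so far (Yang et al., 2024). In the generate-and-select (GAS) framework (Anonymous, 2027), the context is the ordered list of the top $k$ candidates, with their scores withheld. A candidate that misses this list leaves no trace in later prompts. The analysis of GAS assumes that the generator nevertheless supplies, with fixed probability, a candidate that closes a fixed fraction of the remaining gap.

Even for convex objectives, it is unclear whether any generator can make sustained progress from so little. Efficient derivative-free methods for nonsmooth problems learn the objective by examining poor points. An improving sequence may never visit those points. For $f(t)=\max\{-\varepsilon t,t\}$ and an incumbent at $t<0$, less than an $\varepsilon$ fraction of the improving interval lies on the steep side. In higher dimensions, such an unseen side can block almost every direction of progress. This leads to our question: *How much must a generator be shown in order to optimize as efficiently as an algorithm that sees every score?*

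For convex objectives, the best point alone is enough. Our method, *ridge cutting*, obtains a cutting plane through a prescribed point without evaluating near that point. It moves toward the point until progress stops, and then determines on which side of its line of travel the remaining improvements lie. The main step is a planar test that finds this side with polylogarithmically many proposals, however narrow the improving region is.

**Contributions.**

- **Algorithm.** We minimize nonsmooth convex functions with $\widetilde O(d^2)$ accept/reject answers. To our knowledge, no bound polynomial in $d$ and $\log(1/\varepsilon)$ was known for this feedback.
- **Generation.** We implement the algorithm as a memoryless generator with a top-1 context. This bounds generator regret without an improvement assumption.
- **Selection.** For symmetric generators paired with a selector, we show that two exemplars are necessary and sufficient for polynomial complexity.

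## 2 RELATED WORK

Earlier guarantees assume an improving generator, assume a smooth objective, or use information about points worse than the incumbent.

**Generative optimization.** Anonymous (2027) and Ren et al. (2026) prove convergence when the generator improves on its input with probability bounded below. We construct generators that know only the function class, and we prove that they make progress.

**Improving search.** Direct search and its randomized variants have guarantees for smooth convex functions that are polynomial in $1/\varepsilon$ or in a condition number (Dodangeh & Vicente, 2016; Bergou et al., 2020; Golovin et al., 2020). Mesh adaptive direct search covers nonsmooth functions asymptotically (Audet & Dennis, 2006). Pure adaptive search needs a number of improvements linear in $d$, but assumes uniform samples from the improving region (Zabinsky & Smith, 1992). Improving hit-and-run implements a related scheme, with a polynomial bound for elliptical objectives (Zabinsky et al., 1993).

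**Value and comparison oracles.** With function values, $\widetilde O(d^2)$ evaluations suffice (Protasov, 1996; Lee et al., 2018). This order is necessary for deterministic algorithms (Kerger, 2026) and for randomized ones (Zhang et al., 2026). Comparison methods assume smoothness or regularity and may compare arbitrary pairs of points (Karabag et al., 2021; Zhang & Li, 2024; Scheinberg & Xiong, 2026). In our model, one member of each pair is the incumbent, and an improvement replaces it permanently. We borrow the random perturbation argument of Lee et al., the recovery of a direction from signs used by Zhang and Li, and the center-of-gravity method (Levin, 1965; Newman, 1965).

**Memory in search points.** Doerr & Lengler (2017) introduced elitist black-box models on bit strings. Storing an algorithm's state in its current search point is an idea we take from Doerr & Winzen (2014). Feldman (2008) uses nearly neutral mutations to advance a simulated algorithm. We adapt both devices to convex functions.

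## 3 PROBLEM SETTING

We state the problem as minimization. Let $d\ge2$, let $\varepsilon,\delta\in(0,1/8]$, and let $B$ be the Euclidean unit ball. The class $\mathcal F_d$ consists of the convex, 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $\{f\le f(0)\}\subseteq B$. Write $f^\star=\min f$. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le f^\star+\varepsilon$. Evaluations are noise-free, and we do not charge for arithmetic.

An *accept/reject algorithm* queries points one at a time. Its first query becomes the *incumbent*. A later query is accepted, and becomes the incumbent, exactly when it has a smaller value. The algorithm observes only this bit.

A *top-$k$ loop* has a generator and a selector. In each round, the generator receives the $k$ best evaluated points in order, without scores, and adds proposals to a pool. It has no clock and no other memory. Its fixed prompt may contain a random seed drawn independently of $f$. The selector sees the full history, including scores, and evaluates any subset of the pool. A generator is *symmetric* if its proposal law commutes with translations and orthogonal maps.

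## 4 RIDGE CUTTING

Set
$$L=(C_0d/(\varepsilon\delta))^6,\qquad Q=\lceil C_1d^2\log^4L\rceil,$$
where $C_0,C_1$ are absolute constants. A *$\rho$-perturbation* of $z$ is a uniform point in the ball of radius $\rho$ around $z$. The algorithm maintains a perturbation radius $\rho$ and stops after at most $Q$ queries.

We use a procedure DIRECTION, given in Lemma 2. It estimates the direction of an unknown vector $g$ by asking for the sign of $\langle g,u\rangle$ for $O(d\log L)$ unit vectors $u$.

**Outer loop.** Set $\rho=L^{-3}$ and $P=B$, and query a $\rho$-perturbation of $0$. Repeat the following $\lceil3d\log(4/\varepsilon)\rceil$ times: take the centroid $c$ of $P$, compute $a=\mathrm{CUT}(c)$, and intersect $P$ with $\{z:\langle a,z-c\rangle\le0\}$.

**The procedure CUT.** Let $e$ be the unit vector from the incumbent toward $c$, chosen arbitrarily if the two coincide.

1. **Expand.** With incumbent $x$, query $2\rho$-perturbations of $x+L^3\rho e$ and $x-L^3\rho e$ in turn. After an acceptance, double $\rho$ and restart this step. When both are rejected, call the incumbent $x_0$ and the radius $\rho_0$.
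2. **Refresh.** Draw $\xi$ uniformly from the ball of radius $L^{-9}\rho_0$. Query $x_0+\xi$ and, if it is rejected, $x_0-\xi$. Call the resulting incumbent $x_1$. Set $\rho=L^{-27}\rho_0$.
3. **Orient.** Run DIRECTION in $e^\perp$ and return its output. Answer each of its questions $u$ by one *pass*.

**A pass.** Let $x$ be the incumbent, let $\sigma$ be the current value of $\rho$, and put $H=L^{30}\sigma$.

- **(a) Search the line.** Start with $t=0$ and $s=H$. Query a $\sigma$-perturbation of $x+(t+s)e$ and, if it is rejected, one of $x+(t-s)e$. Move $t$ to the accepted position, if any, and halve $s$. Repeat until $s\le\sigma$. Call the incumbent $x'$ and set $\rho=L^{-20}\sigma$.
- **(b) Test the slope.** A *probe* along a vector $q$ queries a $\rho$-perturbation of the current incumbent plus $L^{-12}\sigma q/\|q\|$. Acceptance is read as "negative" and rejection as "positive". Draw $\xi$ uniformly from $B$, and probe along $e+\xi/L$ and $e-\xi/L$. If the answers differ, run DIRECTION in $\mathbb R^d$ using probes, and return its output from CUT immediately. If both answers are positive, replace $e$ by $-e$.
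- **(c) Find the tangent.** Bisect over $b\in[-2L^2,2L^2]$, probing along $u+be$ and keeping the right half after a positive answer. Stop at interval length at most $L^{-5}$. Put $v=u+be$ for any $b$ in the final interval.
- **(d) Scan.** Query $\rho$-perturbations of $x'+yv+te$, where
$$|y|\in\{2^{-i}L^3\sigma\}_{i\ge0},\qquad t\in\{1.02^{-j}H\}_{j\ge0},\qquad |y|,t\ge L^{-12}\sigma.$$
Use both signs of $y$, proceed in decreasing order of $|y|$, and stop at the first acceptance. Answer "negative" if it has $y>0$. In every other case answer "positive".

Step (d) supplies the information about the unseen side of the ridge. Step 1 recovers the scale lost in earlier passes, which keeps every line search short.

## 5 THEORETICAL ANALYSIS

We first state the evaluation bound and then turn to context length. Proofs appear in Appendix A.

### 5.1 MAIN RESULT

**Theorem 1 (Accept/reject optimization).** *For every $f\in\mathcal F_d$, ridge cutting makes $O(d^2\log^4(d/(\varepsilon\delta)))$ queries and ends with an $\varepsilon$-optimal incumbent with probability at least $1-\delta$.*

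**Optimality.** At an accuracy inverse-polynomial in $d$, minimizing a Lipschitz convex function on the ball takes $\widetilde\Omega(d^2)$ exact evaluations, even with randomization (Kerger, 2026; Zhang et al., 2026). Appendix A.6 transfers this bound to $\mathcal F_d$. In that regime, revealing all scores saves at most logarithmic factors.

### 5.2 ONE EXEMPLAR SUFFICES

**Theorem 2 (Memoryless generation).** *There is a top-1 generator, depending only on $d,\varepsilon,\delta$ and its seed, with the following property. Start from an empty context, generate one proposal per round, and evaluate every proposal. For every $f\in\mathcal F_d$, the best point after $O(d^2\log^5(d/(\varepsilon\delta)))$ rounds is $\varepsilon$-optimal with probability at least $1-\delta$. Each coordinate of each proposal has $\widetilde O(d^2)$ binary digits.*

This loop has no selection regret, so the theorem bounds the generator term in the decomposition of Anonymous (2027). The guarantee is unchanged if $f$ is composed with an unknown strictly increasing function.

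### 5.3 SYMMETRIC GENERATORS AND THE ROLE OF SELECTION

The generator of Theorem 2 keeps notes in the trailing digits of its proposals. A selector can hold this memory instead, provided the context has a second entry.

**Theorem 3 (Context threshold).**

1. *There is $f\in\mathcal F_d$ such that, from initial points within distance $\varepsilon$ of the origin, every symmetric top-1 generator with every selector finds an $\varepsilon$-optimal point within $\varepsilon^{-1/2}/100$ proposals with probability at most $1/100$.*
2. *There are a symmetric top-2 generator and a selector that, from two random initial points within distance $\varepsilon$ of the origin, find an $\varepsilon$-optimal point of any $f\in\mathcal F_d$ with probability at least $1-\delta$, using $\mathrm{poly}(d,\log(1/(\varepsilon\delta)))$ proposals and evaluations.*

### 5.4 THE RANDOM START IS NECESSARY

**Proposition 4.** *If the first incumbent is fixed at $0$, then for every accept/reject algorithm there is $f\in\mathcal F_d$ on which it finds an $\varepsilon$-optimal point in $T$ further queries with probability at most $T(8\varepsilon)^{d-1}$.*

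Thus convexity alone does not provide improvement opportunities from every incumbent. Ridge cutting succeeds because it keeps its incumbents away from such traps.

## 6 CONCLUSION

For convex objectives, showing a generator only the best point costs at most logarithmic factors in worst-case evaluation complexity. If the generator must be symmetric, a selector and one more exemplar restore polynomial complexity.

These results concern what the feedback permits, and make no claim about a particular LLM. The constructions use large constants, polynomially many digits, and noise-free evaluations. It remains open whether polylogarithmically many digits per coordinate suffice for accept/reject optimization, and whether the bound extends to unknown feasibility constraints.

## A THEORETICAL DETAILS AND PROOFS

### A.1 TOLERANCE AND NOTATION

The constant $C_1$ is fixed by the count in A.3.6, which does not depend on $C_0$. We then take $C_0$ large. In particular, $L$ exceeds any fixed multiple of $Qd^{5/2}\log L/(\varepsilon\delta)$ and of $d^2/\varepsilon^2$.

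Put $\zeta=L^{-30Q}$. An oracle is *$\zeta$-tolerant* if, with incumbent $x$ and query $z$, acceptance implies $f(z)\le f(x)+\zeta$ and rejection implies $f(z)\ge f(x)-\zeta$. Its answers may otherwise depend on anything except the algorithm's future random choices. We prove the following form of Theorem 1.

**Theorem 5 (Tolerant form).** *Against any $\zeta$-tolerant oracle, with probability at least $1-\delta/2$, some incumbent of ridge cutting is $\varepsilon/2$-optimal.*

Between consecutive queries, $\rho$ falls by a factor of at most $L^{27}$. Hence $\zeta\le\rho/L^2$ throughout, and every incumbent satisfies
$$f(x)\le f(0)+L^{-3}+Q\zeta\le f(0)+\varepsilon/4.$$

Call $x$ *active* if $f^\star+\varepsilon/2<f(x)\le f(0)+\varepsilon/4$. If an active point exists, then $f^\star<f(0)-\varepsilon/4$. The set $S=\{f\le f^\star+\varepsilon/4\}$ then lies in $B$. So does the midpoint of a minimizer $x^\star$ and any point with value at most $f(0)+\varepsilon/4$. All such points therefore have norm at most 3. For an active $x$ and $g\in\partial f(x)$, the inequality $\varepsilon/2\le\langle g,x-x^\star\rangle$ gives
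$$\|g\|\ge\varepsilon/8.\tag{1}$$

### A.2 TWO STANDARD TOOLS

Call $x$ *$(r,\kappa)$-regular* for a convex function $F$ if $F$ is differentiable at $x$ and
$$0\le F(x+z)-F(x)-\langle\nabla F(x),z\rangle\le\kappa\|z\|\qquad\text{for }\|z\|\le r.$$
We say *$r$-regular* when $\kappa=L^{-8}$.

**Lemma 1 (Perturbation).** *Let $x$ be a $\rho$-perturbation of a fixed point.*

1. *If $F$ is convex and 1-Lipschitz, then $x$ fails to be $(r,\kappa)$-regular with probability at most $d^{5/2}r/(\kappa\rho)$.*
2. *For $g\ne0$, the variable $\langle g,x\rangle$ lies in a given interval of length $2s$ with probability at most $s\sqrt d/(\rho\|g\|)$.*

*Proof.* The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d/2$. This bounds the marginal density and proves part 2.

For part 1, put $h=\sqrt d\,r$ and $D_i=F(x+he_i)+F(x-he_i)-2F(x)\ge0$. On any segment parallel to $e_i$, the integral of $D_i$ telescopes to two boundary terms, each at most $h^2$ in absolute value. Thus $\mathbb E D_i\le h^2\sqrt d/\rho$. By Markov's inequality, $\sum_iD_i\le\kappa r$ except with the stated probability.

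Almost surely $F$ is differentiable at $x$. Its excess over the tangent plane is convex, nonnegative, and at most $D_i$ at $\pm he_i$. The convex hull of these points contains the ball of radius $r$, so the excess is at most $\kappa r$ on that ball. Convexity along rays gives the bound $\kappa\|z\|$. ∎

An answer about the sign of $\langle g,u\rangle$, for a unit vector $u$, is *$\tau$-correct* if "negative" implies $\langle g,u\rangle\le\tau$ and "positive" implies $\langle g,u\rangle\ge-\tau$.

**Lemma 2 (DIRECTION).** *Let $g$ lie in a known subspace of $\mathbb R^d$, with $\varepsilon/10\le\|g\|\le1$. From $O(d\log L)$ answers that are $1/L$-correct, one can compute a unit vector within $\varepsilon/20$ of $g/\|g\|$.*

*Proof.* Use an orthonormal basis of the subspace. Ask about each $e_i$, and change signs so that $g_i\ge-1/L$. A sequential tournament, asking about $(e_i-e_j)/\sqrt2$, finds $j$ with $g_j\ge\max_ig_i-2d/L$. Then $g_j>0$ and $|g_i|\le2g_j$ for all $i$.

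For each $i\ne j$, bisect over $b\in[-2,2]$, asking about the normalization of $e_i-be_j$. The quantity $g_i-bg_j$ stays at least $-3/L$ at the left endpoint and at most $3/L$ at the right endpoint. At interval length $1/L$ we obtain $b_i$ with $|g_i-b_ig_j|\le4/L$. Set $b_j=1$. The normalization of $(b_i)_i$ is within $8\sqrt d/(L\|g\|)\le\varepsilon/20$ of $g/\|g\|$. ∎

### A.3 PROOF OF THE EVALUATION BOUND

**Proof strategy.** Near a randomly placed line, all subgradients almost orthogonal to the line are close to a single vector $w$. This vector defines a valid cut through $c$. Each pass either finds an almost orthogonal gradient at the incumbent or determines one sign of $w$.

#### A.3.1 THE GOOD EVENT

Within a call to CUT, let $\Pi$ be the projection onto $e^\perp$. Put $h=L^3\rho_0$ and $r_0=L^{-18}\rho_0$, and define
$$\phi(z)=\min_{|t|\le6h}f\big(x_0+\Pi(z-x_0)+te\big).$$
This function is convex, 1-Lipschitz, and constant along $e$. It is determined before the Refresh step. Consider the following conditions.

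1. Each query drawn with perturbation radius $s$ is $L^{-9}s$-regular for $f$.
2. In each Refresh step, both points $x_0\pm\xi$ are $r_0$-regular for $\phi$.
3. In Refresh, $|\langle\nabla f(x_0),\xi\rangle|\ge L^{-10}\rho_0$ if $x_0$ is active. In step (b), $|\langle\nabla f(x'),\xi\rangle|\ge1/L$ if $x'$ is active.

Apply Lemma 1 conditionally on the history before each random draw, using (1). A union bound shows that these conditions fail with probability $O(Qd^{5/2}/(\varepsilon L))\le\delta/2$.

Assume from now on that they hold and that every incumbent is active. We derive a contradiction.

The incumbent was always drawn with a radius at least the current $\rho$, so it is $L^{-9}\rho$-regular. In particular, regularity of $x_0$ and condition 3 force one of the Refresh queries to be accepted. Thus $x_1$ is $r_0$-regular for $\phi$. Set
$$w=\nabla\phi(x_1)\in e^\perp.$$

Incumbents have norm at most 3. An acceptance in Expand therefore requires $\rho\le7L^{-3}$, so $\rho\le14L^{-3}$ always. The accepted perturbations in one Expand step have total length at most $28L^{-3}$.

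#### A.3.2 FLAT SUBGRADIENTS AGREE

Define the tube
$$\mathcal T=\{z:\|\Pi(z-x_1)\|\le r_0/2,\ |\langle z-x_0,e\rangle|\le6h\}.$$
It lies within $L^{-2}$ of the line $c+\mathbb Re$.

Consider the queries of a pass, together with all points $x'+yv+te$ with $|y|\le L^3\sigma$ and $|t|\le H$. They differ from the starting point of the pass by at most $4H$ along $e$ and $2L^3\sigma$ across it. The first pass has $H=h$ and $\sigma=L^{-27}\rho_0$. Both quantities shrink by a factor $L^{20}$ in each later pass. Hence all these points lie in $\mathcal T$.

**Lemma 3.** *If $z\in\mathcal T$, $g\in\partial f(z)$, and $|\langle g,e\rangle|\le L^{-24}$, then $\|g-w\|\le L^{-2}/2$.*

*Proof.* Let $q\perp e$ be a unit vector. The subgradient inequality and $f(z)\ge\phi(z)$ give
$$\phi(z+r_0q/2)-\phi(z)\ge\tfrac{r_0}2\langle g,q\rangle-12hL^{-24}.$$
Since $\phi$ is constant along $e$ and $x_1$ is regular for it, the left side is at most $\frac{r_0}2\langle w,q\rangle+L^{-8}r_0$. Therefore $\|\Pi g-w\|\le2L^{-8}+24L^{-3}$. Adding the component along $e$ proves the claim. ∎

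#### A.3.3 THE LINE SEARCH AND THE PROBES

We maintain the following invariant at the start of each pass:
$$f(x\pm He)\ge f(x)-4L^{-3}H.\tag{2}$$
For the first pass, the two final rejections in Expand give $f(x_0\pm he)\ge f(x_0)-3\rho_0$. Since $\|x_1-x_0\|\le L^{-9}\rho_0$, inequality (2) follows.

**Line search.** Put $F(t)=f(x+te)$. Each answer in step (a) compares two values of $F$ with tolerance $3\sigma$. One iteration replaces the interval $[t-2s,t+2s]$ by an interval of half its length, centered at the new $t$.

If $t+s$ is accepted, convexity gives $F\ge F(t)-6\sigma$ on the discarded part $[t-2s,t]$. Acceptance of $t-s$ is symmetric. If both are rejected, then $F$ on each discarded part is at least its value at the adjacent retained endpoint minus $3\sigma$. The minimum over the interval thus rises by at most $6\sigma$ per iteration. There are $O(\log L)$ iterations, and the final interval has length at most $4\sigma$. Hence
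$$f(x')\le\min_{|t|\le2H}F(t)+L\sigma.\tag{3}$$

**Probes.** The point $x'$ is $L^{-9}\sigma$-regular. Let $g=\nabla f(x')$ and $s=L^{-12}\sigma$. All probes stay within $2Qs$ of $x'$. A probe along a unit vector $q$ has a value that differs from the incumbent's by $s\langle g,q\rangle$, up to an error of $(2Q+1)L^{-8}s$. Its answer about $g$ is therefore $L^{-7}$-correct.

If the two answers in step (b) differ, then $|\langle g,e\rangle|\le2/L$. We call this an *early exit*. Otherwise, condition 3 and the choice of orientation give
$$\gamma:=-\langle g,e\rangle\ge L^{-2}/2.$$
The decreasing function $b\mapsto\langle g,u+be\rangle$ then has a zero in $[-2L^2,2L^2]$. Probes determine its sign with tolerance $3L^{-5}$. Step (c) thus yields
$$\|v\|\le3L^2,\qquad|\langle g,v\rangle|\le L^{-4}.\tag{4}$$

**The remaining gap.** Suppose there is no early exit, and define
$$G(y,t)=f(x'+yv+te)-f(x'),\qquad\psi(y)=\min_{|t|\le H}G(y,t),\qquad\Delta=-\psi(0).$$
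Write $x'=x+t'e+\xi'$, where $|t'|\le2H$ and $\|\xi'\|\le\sigma$. If $t'\ge H$, then convexity on the line through $x+\xi'$, together with (2), would give $\langle g,e\rangle\ge-4L^{-3}-2\sigma/H$. This contradicts the bound on $\gamma$. Hence $t'<H$, and (3) gives $G(0,t)\ge-2L\sigma$ for $0\le t\le H$.

For $t<0$ we have $G(0,t)\ge-\gamma t>0$. Regularity gives $G(0,L^{-9}\sigma)\le-(\gamma-L^{-8})L^{-9}\sigma$. Consequently,
$$L^{-11}\sigma/4\le\Delta\le2L\sigma.\tag{5}$$

**Preservation of the invariant.** By convexity, $G(0,t)\ge-4L\sigma$ for all $t\le2H$. The incumbent $x''$ after the scan lies within $4L^5\sigma$ of $x'+t''e$ for some $t''\in[0,H]$. It also satisfies $f(x'')\le f(x')+\sigma$. The next pass uses $H''=L^{10}\sigma\le H$, so
$$f(x''\pm H''e)\ge f(x'')-5L^5\sigma=f(x'')-5L^{-5}H''.$$
This implies (2) for the next pass.

#### A.3.4 THE PLANAR TEST

**Lemma 4.** *A pass without an early exit gives a $1/L$-correct answer about $\langle w,u\rangle$.*

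*Proof.* We first determine the slope of $\psi$. Fix $|y|\le L^3\sigma$, and let $t_y$ minimize $G(y,\cdot)$ on $[-H,H]$. By the optimality condition, there is $g_y\in\partial f(x'+yv+t_ye)$ such that $\langle g_y,e\rangle(t-t_y)\ge0$ for all $t\in[-H,H]$. It follows that $\langle g_y,v\rangle\in\partial\psi(y)$.

If $t_y$ is interior, then $\langle g_y,e\rangle=0$. If $t_y=H$, then (4) and (5) give
$$0\ge\langle g_y,e\rangle\ge\frac{G(y,H)-G(y,0)}H\ge-\frac{\Delta+2|y|\,\|v\|}H\ge-L^{-24}.$$
The case $t_y=-H$ is symmetric. Lemma 3 applies to $g_y$ and yields
$$|\langle g_y,v\rangle-\langle w,u\rangle|\le L^{-2}.\tag{6}$$

If $|\langle w,u\rangle|\le1/L$, either answer is correct. By symmetry in $y$, it remains to treat $a:=-\langle w,u\rangle\in(1/L,1]$ and to show that the scan stops at a positive $y$. By (6), the derivative of $\psi$ lies in $[-1.1a,-0.9a]$ almost everywhere on $[-L^3\sigma,L^3\sigma]$. Put $y_*=\Delta/a$. Then $\Delta\le y_*\le L\Delta$ and $8y_*\le L^3\sigma$.

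The probes, the perturbation, and the oracle's tolerance together shift a scan comparison by at most $2QL^{-12}\sigma+\rho+\zeta\le\Delta/8$. Thus a scan point with $G\le-\Delta/4$ must be accepted, and one with $G\ge\Delta/4$ must be rejected.

For $y\le-2y_*$ in the scan range, we have $\psi(y)\ge0.8\Delta$. All scan points at such $y$ are rejected. The scan proceeds by decreasing $|y|$ and includes some $y\in[2y_*,4y_*]$. It therefore suffices to find a scan point at this $y$ with $G\le-\Delta/4$.

For $y\in[-y_*/2,8y_*]$ we have $\psi(y)<0$. The set
$$\{t\in[-H,H]:G(y,t)\le0\}=[D(y),U(y)]$$
is thus a nonempty interval. The function $D$ is convex and $U$ is concave. Also $D(0)=0$, and $\ell:=U(0)\ge\Delta$ because $f$ is 1-Lipschitz.

The tangent inequality and (4) give $G(y,t)\ge-\gamma t-L^{-4}|y|$. On the stated range of $y$, therefore,
$$D(y)\ge-2L^{-2}|y|\ge-\ell/100.$$
In particular, $U(-y_*/2)\ge-\ell/100$. Apply concavity of $U$ through the points $-y_*/2$ and $0$. Apply also concavity of $U-D\ge0$ on $[0,8y_*]$. These give
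$$U(y)\le10\ell,\qquad U(y)-D(y)\ge\ell/2\qquad\text{for }0\le y\le4y_*.\tag{7}$$

For such $y$, the middle half of $[D(y),U(y)]$ has length at least $\ell/4$ and lies in $[\ell/10,\min\{10\ell,H\}]$. The ratio of its endpoints is at least $1.025$, and $\ell/10\ge L^{-12}\sigma$. It therefore contains one of the scanned values of $t$.

Every point of this middle half is a convex combination of $t_y$ and an endpoint of the interval, with weight at least $1/4$ on $t_y$. Hence $G(y,t)\le\psi(y)/4\le-\Delta/4$, as required. ∎

#### A.3.5 VALIDITY OF THE CUT

We show that each call returns a unit vector $a$ with $\langle a,z-c\rangle<0$ for all $z\in S$.

After an early exit, put $\bar z=x'$ and $\bar g=\nabla f(x')$. If the call has no early exit, take $\bar z=x'+t_0e$ and $\bar g=g_0$ from the proof of Lemma 4, with $y=0$ in the first pass. In both cases,
$$\bar g\in\partial f(\bar z),\quad|\langle\bar g,e\rangle|\le2/L,\quad f(\bar z)\ge f^\star+\varepsilon/2-1/L,\quad\|\bar z-c\|\le4.$$
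Moreover, $\bar z$ is within $L^{-2}$ of $c+\mathbb Re$. For $z\in S$, we obtain
$$\langle\bar g,z-c\rangle\le f(z)-f(\bar z)+\langle\bar g,\bar z-c\rangle\le-\varepsilon/4+10/L.$$

Let $q=\bar g$ after an early exit, and $q=w$ otherwise. In the second case, Lemma 3 gives $\|q-\bar g\|\le L^{-2}/2$. Since $\|z-c\|\le2$, both cases yield
$$\langle q,z-c\rangle\le-\varepsilon/5\quad\text{for }z\in S,\qquad\varepsilon/10\le\|q\|\le1.$$
The run of DIRECTION whose output is returned receives $1/L$-correct answers about $q$. By Lemma 2, its output satisfies $\langle a,z-c\rangle\le-\varepsilon/5+\varepsilon/10<0$ on $S$.

#### A.3.6 COUNTING QUERIES

There are $O(d\log L)$ calls to CUT. Each has $O(d\log L)$ passes, and each pass uses $O(\log^2L)$ queries. An early exit adds $O(d\log L)$ probes.

It remains to count the Expand queries. The radius $\rho$ starts at $L^{-3}$ and never exceeds $14L^{-3}$. It is divided by $L^{27}$ once per call and by $L^{20}$ once per pass. The total number of doublings is therefore $O(d^2\log^3L)$. Expand uses at most two queries per doubling and two more per call. For a suitable $C_1$, the outer loop finishes within $Q$ queries.

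Grünbaum (1960) proved that a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. The final set $P$ thus has volume less than $(\varepsilon/4)^d\operatorname{vol}(B)$. But $P$ contains $S$, which contains a ball of radius $\varepsilon/4$. This contradiction proves Theorem 5. With an exact oracle the incumbent's value never rises, so Theorem 1 follows. ∎

### A.4 PROOF OF THE MEMORYLESS BOUND

**Construction.** The seed specifies the random choices of ridge cutting. Its next query $z$ is then determined by its past answers. Put
$$m=\lceil\log_2L\rceil,\qquad T=12Qm,\qquad r=L^{-9}\zeta/4,\qquad s=r/L.$$

Each proposal carries a *label*, consisting of a list of answers and a counter below $m$. To attach a label, round the point to a sufficiently fine dyadic grid and write the label in the subsequent digits of its first coordinate. This can be done while moving the point by at most $s/L^2$. It uses $O(Q\log L)$ digits after the binary point.

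With an empty context, the generator proposes a labeled $\zeta/4$-perturbation of the first query. Given an exemplar $x$, it reads the label, computes $z$, and chooses between two proposals with equal probability.

- A **trial** is a $\zeta/4$-perturbation of $z$. Its label appends "accept" and resets the counter.
- A **tick** is an $s$-perturbation of $x$. Its label increments the counter. If the counter reaches $m$, the label appends "reject" and resets it.

When ridge cutting has stopped, or asks for a point of norm above 50, the generator repeats $x$. The second case cannot occur while all simulated incumbents are active, because they have norm at most 3 and $H\le h\le14$.

**Progress.** The *anchor* is the last accepted trial, or initially the first proposal, before labeling. By Lemma 1, all possible anchors in $T$ rounds are $r$-regular except with probability $\delta/8$. Every exemplar and tick is within $2Ts\le r$ of its anchor. The exemplar is therefore within $\zeta/2$ of the simulated incumbent.

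If an anchor or a simulated incumbent is $\varepsilon/2$-optimal, we are done. Until then, both are active. Let $g$ be the gradient at the anchor. A tick with displacement $\xi$ changes the value by at most
$$\langle g,\xi\rangle+s/L^2+L^{-8}r.$$
It is accepted whenever $\langle g,\xi\rangle\le-s/L$. By symmetry, (1), and Lemma 1, this has probability at least $1/3$.

Each round thus has an acceptance with conditional probability at least $1/6$. The simulation needs at most $Qm$ acceptances. By a Chernoff bound, $T$ rounds suffice except with probability $\exp(-Qm/4)\le\delta/8$.

**Correctness.** Let $\tilde x$ be the simulated incumbent. A labeled trial is within $\zeta/2$ of $z$, so its acceptance implies $f(z)\le f(\tilde x)+\zeta$. Conversely, if $f(z)<f(\tilde x)-\zeta$, every trial is accepted. Recording "reject" then requires the first $m$ proposals for this query all to be ticks. Over all queries, this has probability at most $Q2^{-m}\le\delta/8$.

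Outside that event, the recorded answers agree with those of a $\zeta$-tolerant oracle. They do not depend on future random choices of ridge cutting. Theorem 5 and a union bound prove Theorem 2. ∎

### A.5 PROOF THAT TWO EXEMPLARS SUFFICE

Let $\tau$ be the largest power of two at most $\zeta/1000$, and put $J=20\log_2(1/\tau)$. Initialize with two independent $\tau$-perturbations of $0$.

**Generator.** Given the best point $x$ and the second-best point $x^-$, put $D=x-x^-$. Draw integers $i,j$ uniformly from $[-J,J]$ and $\xi$ uniformly from $B$. Propose the pair
$$x\pm D',\qquad D'=2^i\big(D+2^j\|D\|\xi\big).$$
This generator is symmetric, and the law of the pair is unchanged when $D$ is replaced by $-D$. We may treat $(i,j,\xi)$ as visible to the selector, since it can sample them from their conditional law given the pair.

**Selector.** The selector runs ridge cutting internally. It supplies a $\zeta$-tolerant oracle by estimating $f(z)$ to within $\zeta/2$ for each query $z$. As in A.4, we may assume that all relevant incumbents are active. Thus $\|z-x\|\le60$.

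If $\|z-x\|\le\tau$, the selector uses $f(x)$ as its estimate. Otherwise it fixes $D^*=\tau^9(z-x)$ and performs three steps. In each, it waits until a suitable pair is proposed.

1. **Contract.** Choose a pair with $2^i\|D\|\in[\tau^9/2,\tau^9]$ and $j=-1$. Evaluate both points.
2. **Steer.** Orient $D$ to minimize $E=\|D-D^*\|$. While $E>\tau\|D^*\|$, choose a pair with $i=0$ and
$$2^j\|D\|\in\Big[\frac E{32\sqrt d},\frac E{16\sqrt d}\Big],\qquad\langle\xi,D^*-D\rangle\ge\frac E{2\sqrt d}.$$
Evaluate both points.
3. **Launch.** Choose a pair with $2^i=\tau^{-9}$ and $2^j=\tau$. Evaluate its member nearer to $z$.

**Analysis.** Suppose first that each pair evaluated in steps 1 and 2 has one member better than the incumbent and one worse. The new context then has difference $\pm D'$.

Expanding the square shows that each steering move multiplies $E^2$ by at most $1-1/(40d)$. Steering starts with $E\le62\tau^9$, and $\|D^*\|\ge\tau^{10}$. It therefore ends after $O(dJ)$ moves. The launched point is within $200\tau\le\zeta/2$ of $z$.

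By Lemma 1, the condition on $\xi$ in step 2 holds with probability at least $1/4$. Provided the required exponents lie in $[-J,J]$, each pair is suitable with probability at least $1/(4(2J+1)^2)$. A Chernoff bound shows that $N=O(QdJ^3)$ pairs suffice except with probability $\delta/4$. This number is polynomial in $d$ and $\log(1/(\varepsilon\delta))$.

It remains to justify the supposition and the range of exponents. The *anchor* is now the last launched point to become the best, or initially the better starting point. Its perturbation radius is at least $\tau^2/2$. All pairs used in steps 1 and 2 have perturbation radius at least $\tau^{12}$.

Apply Lemma 1 to all $N$ proposed pairs, including those not selected. Except with probability $O(Nd^{5/2}\tau/\varepsilon)\le\delta/4$, the following statements hold:

- Every anchor is $(\tau^8,\tau^5)$-regular.
- Every pair used in steps 1 and 2 has $|\langle g,D'\rangle|\ge\tau^{13}$, where $g$ is the gradient at the anchor.
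- The initial points are at least $\tau^2$ apart.

Inductively, the points evaluated in steps 1 and 2 stay within $200N\tau^9<\tau^8$ of the anchor. Their excess over its tangent plane is less than $\tau^{13}$. One member of each pair is therefore better than the incumbent, and the other is worse.

Finally, $\tau^{13}\le\|D\|\le100$ throughout, so all required exponents lie in $[-J,J]$. Theorem 5 now proves Theorem 3(2). ∎

### A.6 LOWER BOUNDS

For a unit vector $a$, let $\Pi_a$ be the projection onto $a^\perp$, and define
$$f_a(x)=\tfrac12\|\Pi_ax\|+4\varepsilon\,\big|\langle a,x\rangle-\tfrac12\big|.$$
This function is convex and 1-Lipschitz, with minimum $0$ and $f_a(0)=2\varepsilon$. Its sublevel set at $2\varepsilon$ is the convex hull of $0$, $a$, and a disk of radius $4\varepsilon$ centered at $a/2$ and orthogonal to $a$. Hence $f_a\in\mathcal F_d$. We use the standard bound that a spherical cap of angular radius $\theta\le\pi/2$ has normalized measure at most $\frac12\sin^{d-1}\theta$.

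**Proof of Proposition 4.** Draw $a$ uniformly, and fix the algorithm's random choices. Consider the $T$ queries it makes if every answer is "reject". They do not depend on $a$. A query improves on $0$ only if its angle with $a$ is at most $\arctan(8\varepsilon)$. The probability of any acceptance is therefore at most $T(8\varepsilon)^{d-1}$. Averaging over the algorithm's choices gives a fixed $a$ for which the same bound holds. ∎

**Proof of Theorem 3(1).** Fix any $a$. Every incumbent has $f_a\le3\varepsilon$, and hence $\|\Pi_ax\|\le6\varepsilon$. By symmetry, each nonzero displacement from the exemplar has a uniformly distributed direction $\xi$. Among $N\le\varepsilon^{-1/2}/100$ proposals, all satisfy $\|\Pi_a\xi\|\ge\sqrt\varepsilon$, except with probability at most $N\sqrt\varepsilon\le1/100$.

On this event, any proposal that later becomes the incumbent is within $12\sqrt\varepsilon$ of the incumbent that generated it. Following these links back to an initial point gives
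$$\langle a,x\rangle\le\varepsilon+12N\sqrt\varepsilon<1/4$$
for every incumbent $x$. Thus $f_a(x)>\varepsilon$. ∎

**Transfer of the exact-value lower bound.** Let $F$ be convex and 1-Lipschitz on $B$, normalized so that $F(0)=0$. Define
$$\widetilde F(x)=\min_{s\ge\max\{1,\|x\|\}}\big[sF(x/s)+3(s-1)\big].$$
The bracket is jointly convex, so $\widetilde F$ is convex. The term $sF(x/s)$ is 2-Lipschitz in $s$, so the minimum occurs at $s=\max\{1,\|x\|\}$. One value of $F$ therefore determines one value of $\widetilde F$.

The function $\widetilde F$ is 6-Lipschitz, agrees with $F$ on $B$, and is positive when $\|x\|>3/2$. It also satisfies $\widetilde F(x)\ge F(x/s)$ at the minimizing $s$. Hence $x\mapsto\widetilde F(2x)/12$ belongs to $\mathcal F_d$, and an $\varepsilon$-optimal point for it yields a $12\varepsilon$-optimal point for $F$. Lower bounds for exact-value optimization on the ball therefore apply to $\mathcal F_d$.
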